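# Additive Regression with an Unknown Monotone Link: Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models with an unknown link can be estimated at a one-dimensional rate, but the known rate-optimal estimators for general designs are global minimizers of non-convex criteria. We show that this rate is attainable in polynomial time whenever the slope of the link is bounded away from zero, which is the usual condition for identifiability. Our estimator makes one pass through the data and uses only ridge regression and scalar root finding. Its error bound is non-asymptotic, has no logarithmic factor, holds for every design, and requires only bounded noise variance. We also show that the slope condition matters computationally, although it does not affect the minimax rate. For monotone links that may be flat, the same algorithm has squared error $O(n^{-1/2}\log n)$. Under the hypergraphic planted clique conjecture, no exponent larger than $1/2$ is attainable in polynomial time in all dimensions, even when the link is known and smooth.

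## 1 Introduction

Generalized additive models are a standard way to fit a nonlinear regression on many covariates. The link function is usually chosen for convenience, and a wrong choice biases the whole fit. This motivates the model

$$
y_t=f(x_t)+\epsilon_t,\qquad f(x)=g\big(u_1(x^1)+\cdots+u_d(x^d)\big),\qquad t=1,\ldots,n, \tag{1}
$$

in which the link $g$ and the components $u_1,\ldots,u_d$ are all unknown.

The statistical side of (1) is well understood. When all the functions have $\beta$ derivatives, Horowitz and Mammen (2007) showed that penalized least squares has squared error of order $n^{-2\beta/(2\beta+1)}$ under any design. This rate is optimal even for the identity link (Stone, 1985). Schmidt-Hieber (2020) obtained it for deep ReLU networks, up to logarithms. Both results require a nearly global minimizer of a non-convex criterion. Horowitz and Mammen suggest alternating between the link and the components, without a guarantee of reaching such a minimizer, and Schmidt-Hieber keeps the optimization error as a term in his bound. To our knowledge, it has remained open whether a polynomial-time estimator has the same guarantee.

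The algorithms with global guarantees assume a monotone link and have slower rates. The first is due to Kalai (2004). The Isotron (Kalai and Sastry, 2009) and its Lipschitz variant (Kakade et al., 2011) can be run with an additive kernel, and the latter has squared error of order $n^{-1/4}$ up to logarithms. Recent work on omniprediction gives order $n^{-1/2}$ up to logarithms (Hu et al., 2025; Okoroafor et al., 2025). These rates do not improve with smoothness.

In this paper, we attain the optimal rate in polynomial time for links with slope between $1/\kappa$ and $1$. Write $h=g^{-1}$. Then $f(x)$ is the root in $p$ of

$$
z(x,p)=u_1(x^1)+\cdots+u_d(x^d)-h(p), \tag{2}
$$

which is an ordinary additive function of $d+1$ variables. We forecast the responses one at a time and treat the forecast $p$ as an extra covariate. Each forecast is chosen so that an additive ridge regression of the past residuals predicts a zero residual. If the components and $h$ lie in fixed Sobolev balls of orders $\beta$ and $\gamma$, and $\kappa\le\sqrt n$, the resulting estimator satisfies

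$$
\mathbb E\|\hat f-f\|^2\lesssim
\underbrace{d\,\kappa^{\frac{2\beta-1}{2\beta+1}}\,n^{-\frac{2\beta}{2\beta+1}}}_{\text{component error}}
+\underbrace{\kappa^{\frac{2\gamma-1}{2\gamma+1}}\,n^{-\frac{2\gamma}{2\gamma+1}}}_{\text{link error}} .
$$

No initial estimate, design density or eigenvalue condition is needed. We also obtain a fit of the form (1), and we extend the result to sparse models with $d\gg n$.

The factor $\kappa$ is absent from the minimax rate, and our second contribution explains its presence here. Under the hypergraphic planted clique conjecture, the power of $\kappa$ in the component error is the best that polynomial-time estimators can achieve in all dimensions. For links that may be flat, the best dimension-free exponent is exactly $1/2$.

### 1.1 Other related work

Choosing a forecast as the root of a test function is the idea of defensive forecasting (Vovk et al., 2005; Vovk, 2007). We combine it with the second-order potential of online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001; Cesa-Bianchi et al., 2005). The inverse link appears as a test function in the analysis of the Isotron and in the theory of calibrated multiaccuracy (Gopalan et al., 2023; Gollakota et al., 2023). Those arguments bound the contributions of the index and of $h(p)$ separately. We bound their difference (2), which is small whenever the forecast is accurate, and this gives the fast rate.

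Swap multicalibration (Luo et al., 2025) also gives rates faster than $n^{-1/2}$. It fits a separate linear model at each level of a discretized forecast, so the number of levels multiplies the number of basis functions. In our bound the two complexities add.

Horowitz (2001) estimates (1) from a $d$-dimensional kernel smoother, and Lin et al. (2018) give an iterative method with asymptotic theory. Both need regularity of the design. Peng et al. (2026) study first-order methods for additive index models.

Our lower bound uses planted subtensors, as in Luo and Zhang (2022), and the conversion of edge indicators into Gaussians due to Ma and Wu (2015) and Brennan et al. (2018). A related quadratic cost of rare events is known for statistical query learning of noisy halfspaces (Diakonikolas et al., 2023).

### 1.2 Notations and structure

We write $\|\cdot\|$ for the $L^2$ norm under the design distribution, $\|\cdot\|_n$ for the empirical norm, $|\cdot|$ for the Euclidean norm, and $a_+=\max(a,0)$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that does not depend on $n$. For $\alpha>1/2$, define

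$$
K_\alpha(v,v')=1+\sum_{\ell\ge1}\ell^{-2\alpha}\cos\big(\pi \ell(v-v')\big),\qquad v,v'\in[0,1].
$$

The reproducing kernel Hilbert space (RKHS) of $K_\alpha$ is the Sobolev space of order $\alpha$ on $[0,1]$, and we denote its norm by $\|\cdot\|_{(\alpha)}$.

An estimator runs in polynomial time if it computes $\hat f(x)$ from the sample and $x$ in polynomially many operations. Arithmetic, evaluations of univariate kernels and elementary functions, and uniform or Gaussian draws have unit cost.

Section 2 states the model and Section 3 gives the algorithm. Section 4 contains the upper and lower bounds, which are proved in the appendix.

## 2 Additive Model with a Monotone Link

The covariates $x_t$ lie in $[0,1]^d$, and $n\ge2$. We assume that $f$ takes values in a known bounded interval, which we scale to $[0,1]$. Put $U(x)=\sum_j u_j(x^j)$.

**Condition 1 (Noise).** Let $\mathcal F_t$ be generated by $x_t$ and the first $t-1$ observations. Then $\mathbb E[\epsilon_t\mid\mathcal F_t]=0$ and $\mathbb E[\epsilon_t^2\mid\mathcal F_t]\le\sigma^2$.

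This covers binary responses and heavy-tailed noise. The covariates may be fixed, random, or chosen adaptively. Statements about the population norm $\|\cdot\|$ assume in addition that the observations are i.i.d.

**Condition 2 (Components).** For some $\beta>1/2$ and $B>0$, we have $\|u_j\|_{(\beta)}\le B$ for all $j$.

We consider two classes of links.

**Condition 3 (Increasing Link).** There are $\kappa\ge1$, $\gamma\ge1$, $B_0>0$ and a function $h$ on $[0,1]$ such that $h(f(x))=U(x)$, $\|h\|_{(\gamma)}\le B_0$, and

$$
p-p'\le h(p)-h(p')\le\kappa(p-p')\qquad\text{for all } p\ge p'.
$$

**Condition 4 (Monotone Link).** The link $g$ is nondecreasing and $1$-Lipschitz on the range of $U$.

**Remark 1.** Horowitz and Mammen (2007) assume that $g$ and the $u_j$ have the same integer Sobolev order, at least two. To identify the model, they also assume that $g'$ is bounded away from zero. These are their assumptions (A2) and (A8). After rescaling $U$ and extending $g^{-1}$ to $[0,1]$, they give Conditions 2 and 3 with $\beta=\gamma$. The case $\gamma=1$ requires only a bi-Lipschitz link.

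## 3 Estimation

Let $K$ be a bounded positive semidefinite kernel on pairs $(x,p)$. Assume that the functions in its RKHS $\mathcal H$ are continuous in $p\in[0,1]$. For model (1) we use the additive kernel

$$
K\big((x,p),(\tilde x,\tilde p)\big)=w_0K_{\rm link}(p,\tilde p)+w\sum_{j=1}^dK_\beta(x^j,\tilde x^j), \tag{3}
$$

where the weights $w_0,w$ and the kernel $K_{\rm link}$ are specified in Section 4.

---

**Algorithm 1: Forecasting by residual regression**

For $t=1,\ldots,n$:

1. Compute the kernel ridge regression of the past residuals,
$$
\hat z_t=\arg\min_{\varphi\in\mathcal H}\ \sum_{i<t}\big(y_i-p_i-\varphi(x_i,p_i)\big)^2+\|\varphi\|_{\mathcal H}^2 .
$$
2. Define $\hat f_t(x)$ as follows. If $\hat z_t(x,0)\le0$, it is $0$. Otherwise, if $\hat z_t(x,1)\ge0$, it is $1$. In the remaining case, it is a point $p$ with $|\hat z_t(x,p)|\le1/n$, found by bisection.
3. Set $p_t=\hat f_t(x_t)$.

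**Output:** the forecasts $p_1,\ldots,p_n$ and the estimator $\hat f=n^{-1}\sum_t\hat f_t$.

---

The function $\hat z_t(x,\cdot)$ need not be monotone, and any approximate root will do. Updating a Cholesky factor performs all the regressions in $O(n^3+dn^2)$ operations. We have $\|\hat z_t\|_{\mathcal H}^2\le\sum_{i<t}(y_i-p_i)^2$, and all our link kernels are Hölder continuous. Hence the length of each bisection is logarithmic in $n$, the parameters and the size of the responses.

The average $\hat f$ does not itself have the form (1). To obtain a fit of that form, round each $p_t$ to the nearest multiple $\tilde p_t$ of $1/n$ and solve

$$
\begin{aligned}
\min_{\tilde h,\tilde u_1,\ldots,\tilde u_d}\quad&\sum_{t=1}^n\Big(\tilde h(\tilde p_t)-\sum_j\tilde u_j(x_t^j)\Big)^2\\
\text{subject to}\quad&\|\tilde h\|_{(\gamma)}\le B_0,\quad \|\tilde u_j\|_{(\beta)}\le B,\quad \tilde h\big(\tfrac in\big)-\tilde h\big(\tfrac{i-1}n\big)\ge\tfrac1n\ \ (1\le i\le n).
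\end{aligned} \tag{4}
$$

By the representer theorem, (4) is a convex quadratically constrained program in $O(dn)$ variables. It is a constrained version of the criterion of Breiman and Friedman (1985), applied to the forecasts in place of the noisy responses.

Let $\tilde g$ be the inverse of the linear interpolant of $\tilde h$ on the grid, extended by $0$ on the left and by $1$ on the right. The refitted estimator is $\tilde f(x)=\tilde g(\sum_j\tilde u_j(x^j))$.

## 4 Theory

We begin with a bound for Algorithm 1 that holds for any kernel. We then apply it to model (1), and finally turn to lower bounds.

### 4.1 A general forecasting property

Define the average forecast error and the complexity of the kernel by

$$
\mathcal E_n=\frac1n\sum_{t=1}^n\mathbb E\big(p_t-f(x_t)\big)^2,\qquad
\Gamma_n=\sup\,\log\det(I+\mathbf K),
$$

where the supremum is over Gram matrices $\mathbf K$ of $K$ at $n$ points. For i.i.d. observations, $\hat f_t$ is independent of $x_t$, so Jensen's inequality gives

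$$
\mathbb E\|\hat f-f\|^2\le\mathcal E_n. \tag{5}
$$

**Condition 5 (Certificate).** There are $z\in\mathcal H$, $\kappa>0$ and a function $\Delta\ge0$ such that, for all $x$ and $p$,

$$
\big(f(x)-p\big)\,z(x,p)\ \ge\ \frac{(f(x)-p)^2}{4}+\frac{z(x,p)^2}{4\kappa}-\Delta(x).
$$

The condition asks for one function in $\mathcal H$ that correlates with every forecast error and is small when that error is small. The algorithm does not need to know or estimate this function.

**Theorem 1 (Forecasting Property).** Let $f$ be any function with values in $[0,1]$. Under Conditions 1 and 5,

$$
\mathcal E_n\le\frac{\|z\|_{\mathcal H}^2}{\kappa n}+\frac{4\kappa\big((\sigma^2+1)\Gamma_n+2\big)}{n}+\frac4n\sum_{t=1}^n\mathbb E\,\Delta(x_t).
$$

### 4.2 Application to the additive model

Define

$$
R(\alpha,b)=\frac\kappa n\Big(\frac{nb^2}{\kappa^2}\Big)^{\frac1{2\alpha+1}}=b^{\frac2{2\alpha+1}}\kappa^{\frac{2\alpha-1}{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}},
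\qquad
W(\alpha,b)=\frac1n\Big(\frac{nb^2}{\kappa^2}\Big)^{\frac{2\alpha}{2\alpha+1}} .
$$

Our main result allows the model to be misspecified.

**Theorem 2.** Suppose Condition 1 holds and $f$ takes values in $[0,1]$. Let $f_0$ be any $[0,1]$-valued function satisfying Conditions 2 and 3. Run Algorithm 1 with $K_{\rm link}=K_\gamma$, $w_0=W(\gamma,B_0)$ and $w=W(\beta,B)$. Then

$$
\mathcal E_n\le C\Big\{d\,R(\beta,B)+R(\gamma,B_0)+\frac\kappa n\Big\}+8\kappa\,\mathbb E\|f-f_0\|_n^2,
$$

where $C$ depends only on $\beta,\gamma,\sigma$.

If $h$ is known, take $K_{\rm link}(p,\tilde p)=h(p)h(\tilde p)$ and $w_0=1$. The bound then holds with $\kappa\log(1+n\|h\|_\infty^2)/n$ in place of $R(\gamma,B_0)$.

**Corollary 3.** Suppose Conditions 1–3 hold with all parameters fixed. Then $\mathbb E\|\tilde f-f\|_n^2$, $\mathbb E\|\tilde f-f\|^2$ and $\mathbb E\|\hat f-f\|^2$ are all

$$
O\Big(n^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{2\gamma}{2\gamma+1}}\Big),
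$$

uniformly over the model and over designs.

**Remark 2.** For $\beta=\gamma$, this is the optimal rate in Theorems 2.1 and 2.2 of Horowitz and Mammen (2007). Theorem 2 holds for every $n$ and is linear in $d$, so it does not hide a sample size requirement that is exponential in $d$.

The misspecification term lets us combine the algorithm with marginal screening (Fan et al., 2011).

**Corollary 4.** Suppose Conditions 1–3 hold and the observations are i.i.d. with uniform design. Suppose the components have mean zero and at most $s$ of them are nonzero. There is an estimator $\check f$, computable in time polynomial in $n$ and $d$, such that

$$
\mathbb E\|\check f-f\|^2\le C\Big\{s\,n^{-\frac{2\beta}{2\beta+1}}+\frac{s\log d}{n}+n^{-\frac{2\gamma}{2\gamma+1}}\Big\},
$$

where $C$ does not depend on $n$, $d$ or $s$.

The first two terms are the rate known for the identity link (Raskutti et al., 2012). We next allow the link to have flat parts.

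**Theorem 5.** Suppose Conditions 1, 2 and 4 hold. Run Algorithm 1 with $w_0=w=1/n$ and

$$
K_{\rm link}(p,\tilde p)=1+\sum_{\ell=1}^n\ell^{-1}\cos\big(\pi\ell(p-\tilde p)\big).
$$

Then $\mathcal E_n\le Cd^2n^{-1/2}\log n$, where $C$ depends only on $\beta,B,\sigma$.

This has the same order in $n$ as the bounds from omniprediction (Okoroafor et al., 2025). We include it because the next section shows that its exponent is optimal.

### 4.3 Computational cost of a flat link

We use the hypergraphic planted clique conjecture (see Luo and Zhang, 2022) in the following form.

**Condition 6 (Planted Clique of Order $d$).** Consider a random $d$-uniform hypergraph on $dN$ vertices whose hyperedges are present independently with probability $1/2$. Under the alternative, all hyperedges inside a uniformly random set of $d\lfloor N^{1/2-\zeta}\rfloor$ vertices are added. For every fixed $\zeta\in(0,1/2)$, no randomized polynomial-time test has both error probabilities tending to zero as $N\to\infty$.

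**Theorem 6.** Fix $d\ge3$, $\beta>1/2$ and $B>0$, and suppose Condition 6 holds. Consider model (1) with i.i.d. observations and standard normal noise. Let the components range over all those satisfying Condition 2 and $\|U\|_\infty\le1/2$. In each case below, no polynomial-time estimator has worst-case risk $\mathbb E\|\hat f-f\|^2=O(n^{-\rho})$ for any $\rho>\rho_0$, even though the link is known.

(a) The design is uniform, $g(v)=\frac12+v_+^m/m$ for an integer $m\ge1$, and
$$
\rho_0=\frac{d+4m\beta}{2d+4m\beta}.
$$

(b) The design is arbitrary, $g(v)=\frac12+\max(v,v/\kappa)$ with $\kappa=n^\theta$ and $0<\theta\le d/(2d+4\beta)$, and
$$
\rho_0=\frac{2\beta-\theta(2\beta-1)}{2\beta+1}+\frac{4\beta\theta}{(2\beta+1)d}.
$$

**Remark 3.** Both links are $1$-Lipschitz on the range of $U$. The usual entropy argument therefore gives least squares the rate $n^{-2\beta/(2\beta+1)}$, whatever the value of $\kappa$.

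With $m=1$, part (a) shows a statistical-computational gap as soon as $d>4\beta/(2\beta-1)$. For $\beta=2$ this covers every $d\ge3$. For any $m$, the exponent in (a) tends to $1/2$ as $d\to\infty$, which matches Theorem 5. In part (b), the first term of $\rho_0$ is exactly the exponent of $R(\beta,B)$, and the second vanishes as $d\to\infty$. This matches Theorem 2 for every $\theta\in(0,1/2)$.

**Remark 4.** The upper bounds are unconditional. The lower bounds rest on Condition 6 and meet the upper bounds only as $d\to\infty$. We do not determine the exact exponent for flat links in a fixed dimension, or the best dependence of the link error on $\kappa$.

## Appendix

### A1 Proof of Theorem 1

Write $r_t=y_t-p_t$ and $\Phi_t=K(\cdot,(x_t,p_t))\in\mathcal H$. Define

$$
A_t=I+\sum_{i\le t}\Phi_i\otimes\Phi_i,\qquad b_t=\sum_{i\le t}r_i\Phi_i,\qquad Q_t=\langle b_t,A_t^{-1}b_t\rangle .
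$$

The normal equations give $\hat z_t=A_{t-1}^{-1}b_{t-1}$. All expectations below are finite, since $K$ is bounded and each $r_t$ is square integrable. We first show that the residuals have little correlation with the whole space $\mathcal H$.

**Lemma 7.** $\mathbb EQ_n\le(\sigma^2+1)\Gamma_n+2$.

*Proof.* Let $q_t=\langle\Phi_t,A_{t-1}^{-1}\Phi_t\rangle$. The Sherman–Morrison formula gives $A_t^{-1}\Phi_t=A_{t-1}^{-1}\Phi_t/(1+q_t)$. Expanding $b_t=b_{t-1}+r_t\Phi_t$ and using $A_t^{-1}\preceq A_{t-1}^{-1}$, we get

$$
Q_t\le Q_{t-1}+\frac{2r_t\,\hat z_t(x_t,p_t)}{1+q_t}+\frac{r_t^2\,q_t}{1+q_t}.
$$

The quantities $p_t$, $q_t$ and $\hat z_t(x_t,p_t)$ are $\mathcal F_t$-measurable. Moreover,

$$
\mathbb E[r_t\mid\mathcal F_t]=f(x_t)-p_t,\qquad \mathbb E[r_t^2\mid\mathcal F_t]\le\sigma^2+1 .
$$

Since $f(x_t)\in[0,1]$, each of the three cases in Step 2 gives $(f(x_t)-p_t)\,\hat z_t(x_t,p_t)\le1/n$. Together with $q/(1+q)\le\log(1+q)$, this yields

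$$
\mathbb EQ_t\le\mathbb EQ_{t-1}+\frac2n+(\sigma^2+1)\,\mathbb E\log(1+q_t).
$$

By the matrix determinant lemma, $\prod_t(1+q_t)=\det(I+\mathbf K)$ for the Gram matrix at the points $(x_t,p_t)$. Summing over $t$ proves the lemma. ∎

Put $z_t=z(x_t,p_t)$. By Cauchy–Schwarz and the inequality $ab\le a^2/(4\kappa)+\kappa b^2$,

$$
\sum_tr_tz_t=\langle z,b_n\rangle\le\frac{\langle z,A_nz\rangle}{4\kappa}+\kappa Q_n=\frac{\|z\|_{\mathcal H}^2+\sum_tz_t^2}{4\kappa}+\kappa Q_n .
$$

On the other hand, $z_t$ is $\mathcal F_t$-measurable, so Condition 5 gives

$$
\mathbb E\sum_tr_tz_t=\mathbb E\sum_t\big(f(x_t)-p_t\big)z_t\ge\frac{n\mathcal E_n}4+\frac{\mathbb E\sum_tz_t^2}{4\kappa}-\sum_t\mathbb E\,\Delta(x_t).
$$

The terms in $\sum_tz_t^2$ cancel between the two displays, and Lemma 7 completes the proof. ∎

### A2 Proof of Theorem 2

We verify Condition 5, bound $\Gamma_n$, and then combine the two.

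**Step One.** Let $h,u_1,\ldots,u_d$ represent $f_0$, and take $z$ as in (2). Then $z(x,p)=h(f_0(x))-h(p)$. Write $\delta=f_0(x)-p$ and $e=f(x)-f_0(x)$.

By Condition 3, $z$ has the sign of $\delta$ and $|\delta|\le|z|\le\kappa|\delta|$. Hence $\delta z\ge\delta^2/2+z^2/(2\kappa)$. We also have $ez\ge-z^2/(4\kappa)-\kappa e^2$ and $\delta^2/2\ge(\delta+e)^2/4-e^2/2$. Therefore

$$
(\delta+e)z\ge\frac{(\delta+e)^2}4+\frac{z^2}{4\kappa}-2\kappa e^2 .
$$

This is Condition 5 with $\Delta=2\kappa(f-f_0)^2$. Since (3) is a sum of kernels,

$$
\|z\|_{\mathcal H}^2\le B_0^2/w_0+dB^2/w .
$$

**Step Two.** For positive semidefinite matrices $M_1,M_2$,

$$
\log\det(I+M_1+M_2)\le\log\det(I+M_1)+\log\det(I+M_2).
$$

At any $n$ points, the Gram matrix of $\cos(\pi\ell(v-v'))$ is a sum of two positive semidefinite matrices, each of rank at most one and trace at most $n$. Thus every Gram matrix $\mathbf K_\alpha$ of $K_\alpha$ satisfies

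$$
\log\det(I+w\mathbf K_\alpha)\le\log(1+nw)+2\int_0^\infty\log(1+nw\,v^{-2\alpha})\,dv\le C_\alpha(nw)^{1/(2\alpha)} .
$$

The last step rescales the integral and uses $\log(1+v)\le2\alpha v^{1/(2\alpha)}$. Applying subadditivity once more,

$$
\Gamma_n\le C_\gamma(nw_0)^{1/(2\gamma)}+C_\beta\,d\,(nw)^{1/(2\beta)} .
$$

**Step Three.** The weight $W=W(\alpha,b)$ satisfies

$$
\frac{b^2}{\kappa nW}=\frac\kappa n(nW)^{1/(2\alpha)}=R(\alpha,b).
$$

Theorem 1 now gives the first claim. For the kernel $h(p)h(\tilde p)$, the function $h$ has norm at most one, and the contribution to $\Gamma_n$ is at most $\log(1+n\|h\|_\infty^2)$. This gives the second claim. ∎

### A3 Proof of Corollary 3

The bound for $\hat f$ follows from (5) and Theorem 2 with $f_0=f$.

The function $\tilde g$ is $1$-Lipschitz and satisfies $\tilde g(\tilde h(\tilde p_t))=\tilde p_t$. The true $(h,u_1,\ldots,u_d)$ is feasible for (4). Writing $\tilde U=\sum_j\tilde u_j$, we obtain

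$$
\|\tilde f-\tilde p\|_n\le\|\tilde U-\tilde h(\tilde p)\|_n\le\|h(f)-h(\tilde p)\|_n\le\kappa\|f-\tilde p\|_n .
$$

Hence $\|\tilde f-f\|_n\le(1+\kappa)(\|p-f\|_n+1/n)$, which proves the empirical bound. An additive error of one in the objective of (4) adds only $O(1/n)$ to the squared error.

For the population bound, let $\alpha=\min(\beta,\gamma)$ and $\delta=n^{-\alpha/(2\alpha+1)}$. A Sobolev ball of order $\alpha>1/2$ has sup-norm metric entropy $O(\delta^{-1/\alpha})$ at scale $\delta$ (Birman and Solomjak, 1967). If two feasible functions $\tilde h$ are within $\delta$ in sup norm, so are the corresponding $\tilde g$, because the interpolants have slope at least one. The possible outputs $\tilde f$ therefore have a sup-norm $\delta$-net $\mathcal N$ of $[0,1]$-valued functions with $\log|\mathcal N|\lesssim n\delta^2$.

For each $\varphi\in\mathcal N$, Bernstein's inequality gives

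$$
\mathbb P\big(\|\varphi-f\|^2-2\|\varphi-f\|_n^2>v\big)\le e^{-cnv},\qquad v>0 .
$$

So the maximum $Z$ of these differences over $\mathcal N$ has $\mathbb EZ_+\lesssim\delta^2$. Approximating $\tilde f$ by an element of $\mathcal N$ gives

$$
\|\tilde f-f\|^2\le10\delta^2+8\|\tilde f-f\|_n^2+2Z_+ .
$$

Taking expectations completes the proof. ∎

### A4 Proof of Corollary 4

We may assume $\log(dn)\le cn$ for a small constant $c$, since otherwise the bound is trivial. We screen on the first half of the sample and fit on the second half. Let $S$ be the set of nonzero components.

Consider piecewise polynomials of degree less than $\lceil\beta\rceil$ on $J=\lceil n^{1/(2\beta+1)}\rceil$ equal intervals. Let $\psi$ be the vector of an orthonormal basis of those with mean zero, and let $\Pi$ be the projection onto their span. The standard approximation bound gives $\|u_j-\Pi u_j\|\lesssim J^{-\beta}$. Put $\mu_j=\mathbb E[y\,\psi(x^j)]$. The covariance of $y\,\psi(x^j)$ is at most $(\sigma^2+1)I$.

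Hopkins (2020) gives a polynomial-time estimator of the mean of a random vector with covariance $\Sigma$. For $\log(1/\eta)\le cn$, its error is $O\big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|_{\rm op}\log(1/\eta)/n}\big)$ with probability at least $1-\eta$. Take $\eta=1/(dn)$. With probability at least $1-1/n$, we obtain estimates satisfying

$$
\max_j|\hat\mu_j-\mu_j|\le\tau:=C\sqrt{(J+\log d)/n}.
$$

Let $\hat S=\{j:|\hat\mu_j|>\tau\}$, and work on this event. Independence of the coordinates gives $\mu_j=0$ for $j\notin S$, so $\hat S\subseteq S$. For $j\notin\hat S$ we have $|\mu_j|\le2\tau$.

By independence and Condition 3, $m_j=\mathbb E[f\mid x^j]-\mathbb Ef$ is a function of $u_j(x^j)$ with slope in $[1/\kappa,1]$. Consequently $\|m_j\|\le\|u_j\|$ and

$$
\|u_j\|^2/\kappa\le\langle m_j,u_j\rangle\le|\mu_j|\,\|u_j\|+\|u_j\|\,\|u_j-\Pi u_j\| .
$$

It follows that $\|u_j\|\lesssim\tau$ for every $j\notin\hat S$.

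The function $U_0=\sum_{j\in\hat S}u_j$ is a conditional expectation of $U$, so it takes values in $h([0,1])$. Then $f_0=h^{-1}(U_0)$ satisfies $\|f-f_0\|^2\le\|U-U_0\|^2\lesssim s\tau^2$.

Let $\check f$ be the output of Algorithm 1 on the second half, with the sum in (3) restricted to $\hat S$. Conditionally on the first half, Theorem 2 applies with $|\hat S|\le s$ in place of $d$ and gives the stated bound. The complementary event contributes at most $1/n$. ∎

### A5 Proof of Theorem 5

Let $L=1+\|U\|_\infty\lesssim d$. Redefine $g$ outside the range of $U$ to be continuous with slope one, and set $h(p)=\min\{v:g(v)=p\}$ for $p\in[0,1]$. Then $h$ is nondecreasing and $|h|\le L$. Since $f=g(U)$ and $p=g(h(p))$, Condition 4 gives

$$
(f-p)\big(U-h(p)\big)\ge(f-p)^2 . \tag{6}
$$

The function $h$ may have jumps, so we smooth it. Let $\bar h$ be the Fejér mean of degree $n$ of its even $2$-periodic extension. The Fejér kernel is a probability density with first absolute moment $O(n^{-1}\log n)$. Thus $\bar h(p)=\mathbb E\,h(p')$ for a random $p'\in[0,1]$ with $\mathbb E|p'-p|\lesssim n^{-1}\log n$.

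Put $z(x,p)=U(x)-\bar h(p)$. Applying (6) at $p'$ and averaging, we get

$$
(f-p)\,z\ge(f-p)^2-(2L+2)\,\mathbb E|p'-p| .
$$

Since $|z|\le2L$, Condition 5 holds with $\kappa=\sqrt n$ and $\Delta\lesssim L^2/\sqrt n$.

As $h$ is monotone, its cosine coefficients satisfy $|c_0|\le L$ and $|c_\ell|\lesssim L/\ell$. Fejér averaging only shrinks them. Hence

$$
\|z\|_{\mathcal H}^2\le n\Big(c_0^2+\sum_{\ell=1}^n\ell c_\ell^2+dB^2\Big)\lesssim nd^2\log n .
$$

Finally, $\Gamma_n\le\sup\operatorname{tr}\mathbf K\lesssim d+\log n$. Substituting these bounds into Theorem 1 proves the claim. ∎

### A6 Proof of Theorem 6

Suppose a polynomial-time estimator has worst-case risk $O(n^{-\rho})$ with $\rho>\rho_0$. We build a test that contradicts Condition 6. To treat both cases together, write

$$
g(v)=\frac12+\frac v\kappa+\Big(1-\frac1\kappa\Big)\frac{v_+^m}m,
$$

with $\kappa=\infty$ in case (a) and $m=1$ in case (b).

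**Step One: Parameters.** Fix a small $\zeta>0$ and let $k=\lfloor N^{1/2-\zeta}\rfloor$. Set

$$
\begin{aligned}
\text{(a)}\quad&n=\lceil N^{d+2m\beta-\zeta}\rceil, & M&=1,\\
\text{(b)}\quad&n=\lceil N^{d/(2\theta)}\rceil, & M&=\big\lceil(nN^{\zeta-d-2\beta})^{1/(2\beta+1)}\big\rceil .
\end{aligned}
$$

In case (b), the restriction on $\theta$ gives $n\ge N^{d+2\beta}$, so rounding changes $M$ by at most a factor of two. Let $a=c(MN)^{-\beta}$ for a small constant $c$, and let $A=(1-1/\kappa)a^m/m$. In both cases,

$$
nA^2/M\asymp N^{d-\zeta},\qquad\kappa^2\ge N^d . \tag{7}
$$

Substitution gives $A^2(k/N)^d\asymp n^{-\rho_0+O(\zeta)}$. We choose $\zeta$ small enough that

$$
n^{-\rho}=o\big(A^2(k/N)^d\big). \tag{8}
$$

**Step Two: The regression functions.** Split the $dN$ vertices into $d$ parts, each identified with $\{1,\ldots,N\}$. A random set of $dk$ vertices meets the parts in sets $S_1,\ldots,S_d$. With probability tending to one, all have size $(1+o(1))k$.

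Divide $[0,1]$ into $M$ equal intervals $I_1,\ldots,I_M$, and divide each of these into $N$ equal subintervals. The design is uniform on the union of the blocks $I_b^d$. For $M=1$ this is the uniform design. Each block consists of $N^d$ cells, indexed by tuples with one vertex from each part.

Give each block $b$ an independent copy $(S_1^b,\ldots,S_d^b)$ of the random sets. Fix a smooth function $0\le\phi\le1$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. Let $\phi_{b,v}$ be its rescaling to subinterval $v$ of $I_b$. Define

$$
u_j=a\Big(\sum_{b=1}^M\sum_{v\in S_j^b}\phi_{b,v}-\frac{d-1}d\Big).
$$

The sum of bumps has Sobolev norm $O((MN)^i)$ for each integer order $i\ge0$. By interpolation, its norm of order $\beta$ is $O((MN)^\beta)$. Thus Condition 2 holds for small $c$, and $\|U\|_\infty\le da\le1/2$ for large $N$.

On the cell $\mathbf v=(v_1,\ldots,v_d)$ of block $b$, we have $U\le0$ unless $v_j\in S_j^b$ for every $j$. Hence on that cell

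$$
f(x)=\frac12+\frac{U(x)}\kappa+A\,e(x)\,\mathbf 1\{\mathbf v\in S_1^b\times\cdots\times S_d^b\},\qquad
e(x)=\Big(\sum_j\phi_{b,v_j}(x^j)-d+1\Big)_+^m . \tag{9}
$$

The function $e$ takes values in $[0,1]$ and does not depend on the sets. It equals one on the core of the cell, by which we mean the concentric cube of half the side length.

**Step Three: Simulating a sample.** Given a hypergraph, choose a block $b^*$ uniformly at random. Generate the sets of all other blocks, and draw $x_1,\ldots,x_n$ from the design. Outside block $b^*$, generate the responses from model (1).

For a cell of block $b^*$, let $\mu$ be the vector of values $Ae(x_t)$ at the design points in that cell. Let $\pi_0$ and $\pi_1$ be the Gaussian densities with identity covariance and means $0$ and $\mu$. Draw the vector of values $y_t-1/2$ in the cell as follows:

- if the corresponding hyperedge is present, draw it from $\pi_1$;
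- otherwise, draw it from the density $\pi'$ proportional to $(2\pi_0-\pi_1)_+$.

The second draw uses rejection sampling from $\pi_0$, with acceptance probability $(1-\pi_1/(2\pi_0))_+$. Each trial succeeds with probability at least $1/2$, so $N$ trials per cell suffice with probability tending to one.

We claim that, under the alternative, the sample is close to model (1) with the planted sets in block $b^*$. By (7), the expected number of points in a cell is of order $N^{-\zeta}A^{-2}\gtrsim\sqrt N$. A Chernoff bound shows that, with probability tending to one, no cell of block $b^*$ has more than twice this number. On that event $|\mu|^2\lesssim N^{-\zeta}$ in every cell.

Under $\pi_1$, the variable $\log(\pi_1/\pi_0)$ is normal with mean $|\mu|^2/2$ and variance $|\mu|^2$. Therefore

$$
\eta:=\int(\pi_1-2\pi_0)_+\le\mathbb P_{\pi_1}(\pi_1>2\pi_0)\le\exp(-c'N^\zeta).
$$

Since $\int(2\pi_0-\pi_1)_+=1+\eta$, the mixture $(\pi_1+\pi')/2$ is within $\eta$ of $\pi_0$ in $L^1$. Given the clique and the design points, the cells are independent. Those in $S_1\times\cdots\times S_d$ have density $\pi_1$, and the others have the mixture density. Up to total variation $N^d\eta=o(1)$, block $b^*$ therefore follows (9) without the term $U/\kappa$.

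That term is zero in case (a). In case (b), restoring it costs a Kullback–Leibler divergence of order at most $(n/M)a^2/\kappa^2\lesssim N^{-\zeta}$, by (7). Thus the joint law of $b^*$, the sets and the sample is within $o(1)$ in total variation of the exact model. In the exact model, $b^*$ is independent of the sets and the sample.

**Step Four: The test.** Run the estimator on the simulated sample. Evaluate $\hat f$ at one uniformly random point in the core of each cell of block $b^*$. Let $\hat T$ be the set of cells where the value exceeds $(1+A)/2$. Let $\hat S_j$ be the set of vertices in part $j$ that belong to more than $k^{d-1}/2$ tuples of $\hat T$.

Declare that a clique is planted if every $|\hat S_j|$ lies in $[k/2,2k]$ and at least $3/4$ of the tuples in $\hat S_1\times\cdots\times\hat S_d$ are hyperedges. The whole test takes time polynomial in $N$.

Under the null, Hoeffding's inequality and a union bound show that such sets exist with probability at most

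$$
(N+1)^{2dk}\exp\big(-(k/2)^d/8\big)=o(1).
$$

Under the alternative, Step Three lets us compute in the exact model. Let $T=S_1\times\cdots\times S_d$. For large $N$ we have $\|U\|_\infty/\kappa\le A/4$. So a cell can belong to $\hat T\triangle T$ only if $|\hat f-f|\ge A/4$ at its evaluation point. Each core has design probability $2^{-d}/(MN^d)$. Averaging over $b^*$ and using (8), we obtain

$$
\mathbb E|\hat T\triangle T|\le16\cdot2^dN^dA^{-2}\,\mathbb E\|\hat f-f\|^2=o(k^d).
$$

A vertex of $S_j$ belongs to $(1+o(1))k^{d-1}$ tuples of $T$, and any other vertex of part $j$ belongs to none. Each vertex of $\hat S_j\triangle S_j$ thus accounts for at least $k^{d-1}/3$ tuples of $\hat T\triangle T$. It follows that $|\hat S_j\triangle S_j|/k\to0$ in probability for every $j$.

All tuples of $T$ are hyperedges, so the test declares a clique with probability tending to one. This contradicts Condition 6. ∎
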